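# LEARNING BOLLOBÁS-RIORDAN GRAPHS UNDER PARTIAL OBSERVABILITY: NONSYMMETRIC WEIGHTS AND SHARP LIMITS OF THE GRANGER ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work studies the recovery, from exact covariances, of the links among the probed nodes of a first-order autoregressive network on an $N$-node Bollobás-Riordan graph. Cirillo, Matta and Sayed showed that the Granger estimator succeeds for symmetric Laplacian weights, which have size $N^{-1/2}$, with equal input variances and a fixed stability margin. We allow directed and signed edge weights of modulus at most $\gamma$, absolute row sums at most a fixed $\rho<1$, and uncorrelated inputs whose unknown variances have bounded ratio. If $\gamma\log N\to0$, the off-diagonal error is $O(\gamma^2\log N)$ in probability, simultaneously over all such systems and all probed sets. When each new node brings at least two edges, no estimator has a smaller worst-case order, and a uniform error $o(\gamma)$ is attainable if and only if $\gamma\log N\to0$. For these graphs, with Laplacian weights and equal variances, we also find the exact leading term of the largest Granger error. In that setting, with a fixed fraction of probed nodes, the original conclusion persists as $\rho\to1$ if and only if $(1-\rho)\sqrt N\to\infty$.

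***Index Terms*—** Graph learning, partial observability, preferential attachment, Granger estimator, directed networks.

## 1. INTRODUCTION AND MOTIVATION

Consider $N$ nodes whose outputs follow the recursion

$$y_{k,i}=\sum_{\ell=1}^N a_{k\ell}\,y_{\ell,i-1}+x_{k,i},\tag{1}$$

with a stable combination matrix $A=[a_{k\ell}]$. The inputs have zero mean and are uncorrelated across nodes and time. The input of node $k$ has variance $\sigma_k^2>0$, and we call $\max_k\sigma_k^2/\min_k\sigma_k^2$ the *variance ratio*.

Only a set $\mathcal S$ of nodes is probed, and the aim is to find the links within $\mathcal S$. Let $R_j=A^jR_0$ be the steady-state covariance at lag $j$. The Granger estimator and its error are

$$\widehat A_{\mathcal S}=[R_1]_{\mathcal S}\,([R_0]_{\mathcal S})^{-1},\qquad E_{\mathcal S}=\widehat A_{\mathcal S}-A_{\mathcal S}.\tag{2}$$

Cirillo, Matta and Sayed [1] studied (2) on a Bollobás-Riordan (BR) graph with adjacency matrix $G=[g_{k\ell}]$ and degrees $d_k$. They assumed equal variances and the Laplacian policy

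$$a_{k\ell}=\gamma g_{k\ell}\ \ (k\ne\ell),\qquad a_{kk}=\rho-\gamma d_k,\qquad \gamma=\rho\lambda/d_{\max},\tag{3}$$

with $\rho\in(0,1)$ and $\lambda\in(0,1]$ fixed and $|\mathcal S|/N\to\xi\in(0,1)$. Their theorem says that the estimated entries cluster around $0$ and $\gamma$, or equivalently that

$$\|E_{\mathcal S}\|_{\text{max-off}}/\gamma\to0\quad\text{in probability}.\tag{4}$$

We determine how far (4) extends.

- **Weights.** Theorem 1 proves (4) for every matrix on the graph with edge weights bounded by $\gamma=o(1/\log N)$, given a fixed row-sum bound $\rho<1$ and a bounded variance ratio. Its error bound is matched by a converse that applies to every estimator.
- **Stability.** Theorem 2 lets the stability margin vanish, for possibly nonsymmetric matrices whose self-weights decrease with the degree as in (3).
- **Exact error.** For (3) with equal variances, Theorem 3 gives the leading term of the error and the exact stability threshold for (4).

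The converse and Theorem 3 require at least two edges per new node. As in [1], covariances are exact, and we make no claim about sample complexity.

### 1.1. Related Work

The analysis of (2) on large random graphs began with symmetric policies on Erdős-Rényi graphs [4], [5]. The closest results to ours are [1], its journal version [2], and [3]. The last two add a nearly linear sample complexity for the Laplacian policy.

For symmetric $A$ and equal variances, $R_1-R_3=\sigma^2A$. This identity solves the problem on every graph [6]. It has finite-sample guarantees [7] and tolerates some structured noise [8]. Without symmetry it can reverse the direction of a link (Sec. 4). Methods for nonsymmetric systems place conditions on the latent part, for example that it be small [9], [10] or acyclic [11]. Our upper bounds hold for every latent set.

Several tools are borrowed. The representation of BR graphs in Sec. 2 and first-moment path counting come from [12], [13]. Lemma 2 adapts known asymptotics for degrees [13] and for the common neighbors of a fixed pair [14]. Lemma 3 is a norm version of the classical path expansion of an inverse matrix; see [15]. Passing to disjoint families, as in Lemma 1, is a standard idea in counting extensions [16]. The series in Theorem 2 is a walk sum in the spirit of [4], [17].

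**Notation.** $\mathcal S'$ is the complement of $\mathcal S$. The submatrix of $M$ with rows in $\mathcal S$ and columns in $\mathcal T$ is $M_{\mathcal S\mathcal T}$, and $M_{\mathcal S}=M_{\mathcal S\mathcal S}$. The symbols $\|M\|$, $\|M\|_\infty$ and $\|M\|_{\text{max-off}}$ denote the spectral norm, the largest absolute row sum and the largest off-diagonal modulus. For matrices, $|\cdot|$ and $\le$ act entrywise, and $\preceq$ is the semidefinite order. Paths never repeat a node. We write $O_p$ and $o_p$ for orders in probability.

## 2. BOLLOBÁS-RIORDAN MODEL

Nodes arrive in the order $1,2,\dots,N$. Each makes $\eta$ successive draws, where $\eta\ge1$ is fixed. A draw joins the new node to a node already present, possibly itself, with probability proportional to current degree, the new half-edge included. Deleting loops and merging parallel edges gives the simple graph $\mathcal G$. Every node of $\mathcal G$ has at most $\eta$ older neighbors.

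We use the following equivalent construction [12], [13, Sec. 2]. Let $\tau_j$ be the partial sums of independent unit exponentials, with $\tau_0=0$, and put

$$w_k=\sqrt{\tau_{\eta k}}-\sqrt{\tau_{\eta(k-1)}},\qquad \zeta_k=\tau_{\eta k}-\tau_{\eta(k-1)}.$$

Node $m$ owns the draws $j\in(\eta(m-1),\eta m]$. Given $\tau$, the draws are independent. Draw $j$ lands on a node $k<m$ with probability $w_k/\sqrt{\tau_j}$, and otherwise forms a loop.

The $\zeta_k$ are independent Gamma$(\eta)$ variables, and $w_k\to0$ almost surely. The event $\mathcal E=\{j/\Lambda\le\tau_j\le\Lambda j\text{ for all }j\}$ has probability as close to one as desired when $\Lambda$ is large. On $\mathcal E$, for $k<m$,

$$\frac{c\,\zeta_k}{\sqrt{km}}\le\mathbb P[\text{a given draw of }m\text{ lands on }k\mid\tau]\le\frac{C\zeta_k}{\sqrt{km}}.\tag{5}$$

Here and below, $c$ and $C$ are positive constants that depend only on $\Lambda$ and the fixed parameters. They may change from line to line.

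Let $P_n(k,\ell)$ be the number of paths with $n$ edges from $k$ to $\ell$. For $\kappa\ge3$ and $N\ge9$, put

$$\theta_m=\frac1{\kappa+d_m},\qquad H=\min(\kappa,\sqrt N),\qquad \varepsilon=\frac{\log H}{\kappa}\ge\theta_m.\tag{6}$$

The *weight* of a path is the product of $\theta_m$ over its interior nodes. Let $Z_n(k,\ell)$ be the total weight of the paths counted by $P_n(k,\ell)$.

**Lemma 1.** *For every $\alpha>0$ there is $K=K(\alpha,\eta)$ such that, for any $\kappa\ge3$ and $N\ge9$, each of the following holds with probability at least $1-\alpha$:*

$$Z_n(k,\ell)\le(K\varepsilon)^{n-1}\quad\text{for all }n\ge1,\ k\ne\ell,\tag{7}$$

$$P_n(k,\ell)\le(K\log N)^{n-1}\quad\text{for all }n\ge1,\ k\ne\ell.\tag{8}$$

*Proof.* For $\kappa=N$ we have $\theta_m\ge1/(2N)$ and $\varepsilon=\log N/(2N)$, so (8) follows from (7). To prove (7), fix $\Lambda$ with $\mathbb P[\mathcal E]\ge1-\alpha/2$.

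*Step 1: one subgraph.* Let $\mathcal F$ be a fixed simple graph with $e\le N/4$ edges and degrees $f_v$, and let $\mathcal I$ be a set of its nodes. Put $\mu_m=c\,\zeta_m\sqrt{N/m}$ for $m\le N/2$, and $\mu_m=0$ otherwise. We claim that, on $\mathcal E$,

$$\mathbb E\Big[\mathbb I(\mathcal F\subset\mathcal G)\prod_{m\in\mathcal I}\theta_m\,\Big|\,\tau\Big]\le C^e\prod_v\Big(\frac{1+\zeta_v}{\sqrt v}\Big)^{f_v}\prod_{m\in\mathcal I}\frac1{\kappa-1+\mu_m}.\tag{9}$$

There are at most $\eta^e$ ways to assign the edges of $\mathcal F$ to distinct draws of their younger endpoints. By (5), the probabilities of these assignments account for all of (9) except the last product.

Fix an assignment. At least $N/4$ nodes in $(N/2,N]$ have an unassigned first draw. Let $X_m$ count those draws that land on $m\le N/2$, and put $X_m=0$ for $m>N/2$. Then $d_m\ge X_m$. Given $\tau$, the $X_m$ are independent of the assigned draws, and $\mathbb E[X_m\mid\tau]\ge\mu_m$ by (5). Independence of the draws gives, for $s_m\in[0,1]$,

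$$\mathbb E\Big[\prod_m s_m^{X_m}\,\Big|\,\tau\Big]\le\exp\Big(-\sum_m\mu_m(1-s_m)\Big).$$

Now use $(\kappa+X)^{-1}=\int_0^1s^{\kappa-1+X}ds$ and $s\le\exp(s-1)$ to obtain (9). If $e>N/4$, the first part of the argument still gives (9) with the last product replaced by $\kappa^{-|\mathcal I|}$.

After averaging over the independent $\zeta_v$, a node $m\in\mathcal I$ with $f_m=2$ contributes

$$\varphi_m=\mathbb E\frac{(1+\zeta_m)^2}{m(\kappa-1+\mu_m)}\le\frac C{\kappa m}.$$

For $m\le N/2$ we also have $\varphi_m\le C\kappa^{-1/2}N^{-1/4}m^{-3/4}$, since $\kappa-1+\mu_m\ge\sqrt{\kappa\mu_m}$ and $\mathbb E[(1+\zeta_m)^2\zeta_m^{-1/2}]<\infty$. Use this second bound for $m\le N/H^2$ when $H=\kappa$, and the first bound in all other cases. This yields

$$\sum_{m\le N/H^2}\varphi_m\le C/\kappa,\qquad\sum_{m\le N}\varphi_m\le C\varepsilon.\tag{10}$$

*Step 2: three disjoint paths.* For $n\ge2$, consider ordered triples of $n$-edge paths from $k$ to $\ell$ with disjoint interiors. Let $V_n(k,\ell)$ be the sum, over these triples, of the product of the three weights. Then

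$$\mathbb E[V_n(k,\ell);\mathcal E]\le(k\ell)^{-3/2}(C\varepsilon)^{3(n-1)}.\tag{11}$$

For $3n\le N/4$, this follows from (9) and (10). Otherwise the number $j=3(n-1)$ of interior nodes exceeds $N/8$. There are at most $j!\,2^N$ ordered lists of $j$ distinct nodes, and each has $\prod m^{-1}\le1/j!$. The sum of these products is thus at most $2^N\le256^j$. Since $1/\kappa\le\varepsilon$, (11) follows again.

The factor $(k\ell)^{-3/2}$ is summable over all pairs. By Markov's inequality there is therefore $K_0$ such that, with probability at least $1-\alpha$,

$$2V_n(k,\ell)\le(K_0\varepsilon)^{3(n-1)}\quad\text{for all }n\ge2,\ k\ne\ell.\tag{12}$$

*Step 3: all paths.* Fix $n\ge2$ and $k\ne\ell$ with $Z_n(k,\ell)>0$. Sample an $n$-edge path from $k$ to $\ell$ with probability proportional to its weight. For $1\le a<n$, let $q_a$ be the largest probability of any single node occupying position $a$, and put $\bar a=\min(a,n-a)$.

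Suppose that $q_a\le1/(100\bar a^3)$ for all $a$. Position $a$ of one sample coincides with position $a'$ of an independent sample with probability at most $\min(q_a,q_{a'})$. At most $8j$ pairs of positions have $\max(\bar a,\bar a')=j$. The two interiors therefore meet with probability at most $\sum_j8/(100j^2)<1/6$. Three samples then have disjoint interiors with probability at least $1/2$.

Consequently, either

$$Z_n(k,\ell)^3\le2V_n(k,\ell),\quad\text{or}\quad Z_n(k,\ell)\le100\,\bar a^3\,\theta_v\,Z_a(k,v)Z_{n-a}(v,\ell)\tag{13}$$

for some $a$ and some $v\ne k,\ell$.

Take $K=\max(8K_0,800)$. On the event (12), we show by induction that $Z_n\le(K\varepsilon)^{n-1}/n^3$ for all pairs. The case $n=1$ is clear. The first alternative in (13) gives the bound because $n^3\le8^{n-1}$. The second gives

$$Z_n(k,\ell)\le\frac{100\,\varepsilon(K\varepsilon)^{n-2}}{(n-\bar a)^3}\le\frac{(K\varepsilon)^{n-1}}{n^3}.\qquad\square$$

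**Lemma 2.** *(a) $\max_{k\le N}|d_k/\sqrt N-2\sqrt\eta\,w_k|\to0$ in probability.*

*(b) Let $\eta\ge2$ and fix $k\ne\ell$. Let $z,\omega\to\infty$ with $z\le N$. The number of common neighbors of $k$ and $\ell$ in $(N/z,N]$ is $(1+o_p(1))(\eta-1)w_kw_\ell\log z$. The same holds if only those of degree at most $\omega\sqrt z$ are counted.*

*Proof.* (a) Given $\tau$, the degree $d_k$ is within $\eta$ of a sum of independent indicators, one for each younger node. The mean of this sum is at most $w_k\sum_{j\le\eta N}\tau_j^{-1/2}=(2+o(1))w_k\sqrt{\eta N}$, with asymptotic equality for fixed $k$. Bernstein's inequality and a union bound make all deviations $o_p(\sqrt N)$ at once. The claim follows since $w_k\to0$.

(b) Given $\tau$, the nodes $m>\max(k,\ell)$ are common neighbors independently, with probabilities asymptotic to $(\eta-1)w_kw_\ell/m$. Chebyshev's inequality gives the first claim. On $\mathcal E$, given $\tau$ and the draws of $m>N/z$, the mean of $d_m$ is at most $C(1+\zeta_m)\sqrt z$ by (5). By Markov's inequality, the expected number of common neighbors discarded on $\mathcal E$ is $O(1+\omega^{-1}\log z)$. $\square$

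## 3. MAIN RESULTS

Call a real matrix $A$ *$\gamma$-supported* if $|a_{k\ell}|\le\gamma g_{k\ell}$ for all $k\ne\ell$. An edge of $\mathcal G$ may thus be used in both directions, in one, or in neither. Since $R_1=AR_0$,

$$E_{\mathcal S}=A_{\mathcal S\mathcal S'}B,\qquad B=[R_0]_{\mathcal S'\mathcal S}([R_0]_{\mathcal S})^{-1}.\tag{14}$$

Multiplying all variances by one constant leaves $B$ unchanged. We bound $B$ with the following lemma.

**Lemma 3.** *Let $M$ have blocks $M_{uv}$ indexed by nodes. Suppose that every principal block submatrix $M_{\mathcal U}$ is invertible, and that the diagonal blocks of its inverse have norm at most $b$. Then, for $u\ne v$,*

$$\|[M^{-1}]_{uv}\|\le\sum_{n\ge1}b^{n+1}\sum_{\substack{u=v_0,\dots,v_n=v\\ \text{distinct}}}\ \prod_{j=1}^n\|M_{v_{j-1}v_j}\|.$$

*Proof.* Block row $u$ of the identity $M_{\mathcal U}^{-1}M_{\mathcal U}=I$ gives

$$[M_{\mathcal U}^{-1}]_{uv}=-[M_{\mathcal U}^{-1}]_{uu}\sum_{u'\in\mathcal U\setminus\{u\}}M_{uu'}[M_{\mathcal U\setminus\{u\}}^{-1}]_{u'v}.$$

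Iterate in each term until $u'=v$, and take norms. $\square$

### 3.1. General Weights

**Theorem 1.** *Fix $\alpha>0$ and let $K$ be as in Lemma 1.*

*(a) For $N\ge9$, with probability at least $1-\alpha$, the following holds for all $\rho\in(0,1)$, $\nu\ge1$ and $\gamma>0$ such that $2Kb\gamma\log N\le1$, where $b=2\sqrt\nu/(1-\rho)$. For every $\gamma$-supported $A$ with $\|A\|_\infty\le\rho$, all variances with ratio at most $\nu$, and every $\mathcal S$,*

$$\|E_{\mathcal S}\|_{\text{max-off}}\le2b^2\gamma^2(K\log N+2b).\tag{15}$$

*(b) Let $\eta\ge2$ and fix $\rho\in(0,1)$. There is $c>0$ such that, for large $N$, the following holds with probability at least $1-\alpha$. For every $\gamma\in(0,\rho/2]$ there are nonnegative $\gamma$-supported matrices $A$ and $A'$ with row sums at most $\rho$, a set $\mathcal S$, and distinct $k,\ell\in\mathcal S$ with*

$$a'_{k\ell}=0,\qquad a_{k\ell}\ge c\gamma\min(1,\gamma\log N),$$

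*such that, for unit input variances, the two systems have the same probed covariances at every lag.*

*Proof of (a).* Work on the event (8). Rescale the variances to lie in $[s,s\nu]$, where $s=(1-\rho)/\sqrt\nu$. The idea is to find $B$ inside the inverse of a matrix that has the sparsity pattern of $\mathcal G$.

*Step 1: the block matrix.* Run (1) at times $0,\dots,T$, with $T\ge1$ and $y_{k,0}=x_{k,0}$. Stacking the trajectories gives $Ly=x$, where $L=I-A\otimes J$ and $J$ is the unit delay matrix. Let $D$ be the diagonal covariance of $x$. The inverse covariance of $y$ is $L^\top D^{-1}L$.

Call the coordinates $(v,T)$ with $v\in\mathcal S$ *observed*. Delete the corresponding columns of $L$ to obtain $\tilde L$, which has full column rank. Put

$$\Psi=(\tilde L^\top D^{-1}\tilde L)^{-1},\qquad M=\begin{bmatrix}-D&\tilde L\\ \tilde L^\top&0\end{bmatrix}.$$

Direct multiplication shows that

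$$M^{-1}=\begin{bmatrix}D^{-1}\tilde L\\ I\end{bmatrix}\Psi\begin{bmatrix}\tilde L^\top D^{-1}&I\end{bmatrix}-\begin{bmatrix}D^{-1}&0\\0&0\end{bmatrix}.\tag{16}$$

Let $B^{(T)}$ be defined as $B$, using the covariance at time $T$ in place of $R_0$. Then $B^{(T)}\to B$ as $T\to\infty$. By block inversion, the linear regression of the unobserved coordinates on the observed ones has as its matrix the observed columns of $-\Psi\tilde L^\top D^{-1}L$. Column $(\ell,T)$ of $L$ is the corresponding unit vector, because time $T$ feeds no later time. Hence

$$B^{(T)}_{m\ell}=-[\Psi\tilde L^\top D^{-1}]_{(m,T),(\ell,T)}.$$

Now group the coordinates of $M$ by node. By (16), $-B^{(T)}_{m\ell}$ is an entry of the block $[M^{-1}]_{m\ell}$. For $u\ne v$, the block $M_{uv}$ consists of submatrices of $-a_{uv}J$ and $-a_{vu}J^\top$ in antidiagonal position. Thus $\|M_{uv}\|\le\gamma g_{uv}$.

*Step 2: the diagonal blocks.* Block row $v$ of $L^{-1}=\sum_tA^t\otimes J^t$ has norm at most $\sum_t\rho^t$, since every row of $A^t$ has Euclidean norm at most $\rho^t$. The covariance of the trajectory of node $v$ therefore has norm at most $s\nu/(1-\rho)^2=b/2$.

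The matrix $\Psi$ is a Schur complement of the covariance of $y$, so its node-$v$ block also has norm at most $b/2$. Moreover, $D^{-1/2}\tilde L\Psi\tilde L^\top D^{-1/2}$ is an orthogonal projection. Hence

$$D^{-1}\tilde L\Psi\tilde L^\top D^{-1}\preceq D^{-1}\preceq(b/2)I.$$

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. So the node-$v$ blocks of both matrices on the right of (16) are positive semidefinite with norm at most $b$. Their difference satisfies $\|[M^{-1}]_{vv}\|\le b$.

Each $M_{\mathcal U}$ is the same construction applied to $A_{\mathcal U}$ and $\mathcal S\cap\mathcal U$, and $\|A_{\mathcal U}\|_\infty\le\rho$. Lemma 3 therefore applies. Letting $T\to\infty$ and using (8), we obtain

$$|B_{m\ell}|\le bF(m,\ell),\qquad F(u,v):=\sum_{n\ge1}(b\gamma)^nP_n(u,v)\le2b\gamma.$$

*Step 3: summation.* Insert this bound in (14), for distinct $k,\ell\in\mathcal S$. Consider a path to $\ell$ from a latent neighbor $m$ of $k$. If it avoids $k$, it extends to a path from $k$. Otherwise it splits at $k$ into two paths. Therefore

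$$\begin{aligned}|[E_{\mathcal S}]_{k\ell}|&\le b\gamma\sum_{n\ge1}(b\gamma)^nP_{n+1}(k,\ell)+b\sum_{m\in\mathcal S'}|a_{km}|F(m,k)F(k,\ell)\\&\le2b^2\gamma^2K\log N+4b^3\gamma^2.\end{aligned}$$

*Proof of (b).* By Lemma 2(a), node 1 has a neighbor among the first $\ell_0$ nodes with probability tending to one as $\ell_0\to\infty$. Apply Lemma 2(b) with $z=N$ to these finitely many pairs. With probability at least $1-\alpha$, we obtain adjacent nodes $k,\ell$ with at least $c_0\log N$ common neighbors, for a constant $c_0>0$. Select

$$n=\min\big(\lceil c_0\log N\rceil,\lfloor\rho/(2\gamma)\rfloor\big)$$

of them. Let $\mathcal S$ be any set that contains $k$ and $\ell$ and no selected node.

Put $a=\rho/4$, $t=an\gamma^2$ and $p=a+2t$. Define the two matrices as follows, where $m$ ranges over the selected nodes and all other entries are zero.

| Entries | $(k,k),(\ell,\ell)$ | $(k,\ell),(\ell,k)$ | $(k,m),(\ell,m)$ | $(m,m)$ |
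|---|---|---|---|---|
| $A$ | $a+t$ | $t$ | $\gamma$ | $0$ |
| $A'$ | $a$ | $0$ | $\gamma\sqrt{1-ap}$ | $p$ |

Since $n\gamma\le\rho/2$, we have $t\le\gamma$ and $p\le\rho/2$. Both matrices are thus $\gamma$-supported with row sums at most $\rho$. Also $t\ge c\gamma\min(1,\gamma\log N)$.

In both systems, the processes $y_\pm=(y_k\pm y_\ell)/\sqrt2$ are uncorrelated at all lags, and $y_-$ has spectral density $|1-az|^{-2}$ on $|z|=1$. Note that $1+2n\gamma^2=p/a$. Under $A$, the process $y_+$ therefore has density $(p/a)|1-pz|^{-2}$. Under $A'$ its density is

$$\frac1{|1-az|^2}\Big(1+\frac{(p/a-1)(1-ap)}{|1-pz|^2}\Big).$$

These agree, because $|1-pz|^2+(p/a-1)(1-ap)=(p/a)|1-az|^2$. Every other probed node outputs only its own input in both systems. $\square$

Fix $\rho$ and $\nu$. If $\gamma\log N\to0$, part (a) gives (4) even when the weights and the probed set are chosen after seeing the graph. Suppose also that the nonzero edge weights have modulus at least $\beta\gamma$, for a fixed $\beta>0$. Then thresholding the estimated moduli at $\beta\gamma/2$ recovers every probed link, with its direction and sign, with high probability.

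For Gaussian inputs, the two probed processes in part (b) have the same law. Every estimator then errs by at least $t/2$, with probability at least $1/2$, on one of the two systems. So for $\eta\ge2$ the order $\gamma^2\log N$ is optimal, and a uniform error $o_p(\gamma)$ is attainable exactly when $\gamma\log N\to0$.

### 3.2. Vanishing Stability Margin

The bound (15) deteriorates as $\rho\to1$. Under (3), however, nodes of high degree have smaller self-weights. This property allows a much smaller margin, and symmetry is again unnecessary.

**Theorem 2.** *Fix $\alpha>0$ and $\nu,h\ge1$. There are $C$ and $\kappa_0$ such that, for any $N\ge9$ and $\kappa\ge\kappa_0$, the following holds with probability at least $1-\alpha$. For every $\gamma>0$, every $\gamma$-supported $A$ satisfying*

$$1-|a_{kk}|\ge\gamma(\kappa+d_k)/h\quad\text{for all }k\tag{17}$$

*is stable. Moreover, for all variances with ratio at most $\nu$ and every $\mathcal S$,*

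$$\|E_{\mathcal S}\|_{\text{max-off}}\le C\gamma\,\frac{\log\min(\kappa,\sqrt N)}{\kappa}.$$

*Proof.* Work on the event (7), and rescale the variances to lie in $[1,\nu]$. Write $A=A_0+W$, where $A_0$ is the diagonal part. Put

$$U=I-|A_0|,\qquad\Theta=3\nu h\operatorname{diag}(\theta_m),\qquad Q=\Theta^{1/2}G\Theta^{1/2}.$$

By (17), $3\nu\gamma U^{-1}\le\Theta$.

*Step 1: stability.* Let $u$ be a unit vector and $t=\sqrt{\eta/\kappa}$. For each edge with endpoints $k<m$,

$$2|u_ku_m|\sqrt{\theta_k\theta_m}\le t\theta_ku_k^2+t^{-1}\theta_mu_m^2.$$

We have $d_k\theta_k\le1$, and each $m$ has at most $\eta$ older neighbors. The sum over all edges is thus at most $t+\eta/(t\kappa)=2t$. For large $\kappa_0$, it follows that

$$q:=\|Q\|\le6\nu h\sqrt{\eta/\kappa}\le1/2.$$

Let $\bar A=|A_0|+\gamma G$. Since $0\le\gamma U^{-1/2}GU^{-1/2}\le Q$, the matrix $I-\bar A=U-\gamma G$ is positive definite. The nonnegative symmetric matrix $\bar A$ therefore has spectral radius below one. So does $A$, because $|A|\le\bar A$.

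*Step 2: expansion.* Expand $R_0=\sum_iA^i\operatorname{diag}(\sigma_k^2)(A^\top)^i$. The *order* of a term is its number of factors $W$ or $W^\top$. The order-$j$ part $R^{(j)}$ is bounded entrywise by $\nu$ times the terms of $\sum_i\bar A^{i}$ that contain $j$ factors $\gamma G$. Hence

$$|R^{(j)}|\le\nu(\gamma U^{-1}G)^jU^{-1},\qquad (R^{(0)})^{-1}=\operatorname{diag}\Big(\frac{1-a_{kk}^2}{\sigma_k^2}\Big)\le2U.$$

Put $Y=\sum_{j\ge1}R^{(j)}(R^{(0)})^{-1}$. Its order-$j$ part is bounded by $2\nu(\gamma U^{-1}G)^j$. Since $R^{(0)}$ is diagonal,

$$B=Y_{\mathcal S'\mathcal S}(I+Y_{\mathcal S})^{-1}=\sum_{i\ge0}Y_{\mathcal S'\mathcal S}(-Y_{\mathcal S})^i.$$

Summing over the compositions of $j$ bounds the order-$j$ part of this series by the corresponding entries of

$$2\nu(1+2\nu)^{j-1}(\gamma U^{-1}G)^j\le(\Theta G)^j.$$

As $\Theta G$ is similar to $Q$, all the series converge absolutely. Thus $E_{\mathcal S}=\sum_{n\ge2}E^{(n)}$, where the order-$n$ part satisfies $|E^{(n)}_{k\ell}|\le\gamma[G(\Theta G)^{n-1}]_{k\ell}$.

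*Step 3: from walks to paths.* The matrix $Q$ has zero diagonal, so Lemma 3 applies to $I-Q$ with $b=1+2q^2=1+O(1/\kappa)$. Dividing its conclusion by $\sqrt{\Theta_{kk}\Theta_{\ell\ell}}$ gives, for $k\ne\ell$,

$$\sum_{n\ge1}[G(\Theta G)^{n-1}]_{k\ell}\le\sum_{n\ge1}b^{n+1}(3\nu h)^{n-1}Z_n(k,\ell).$$

The first two terms on the left equal $Z_1(k,\ell)$ and $3\nu hZ_2(k,\ell)$. Subtract them and use (7), enlarging $\kappa_0$ so that $3\nu hbK\varepsilon\le1/2$. What remains on the right is $O(1/\kappa+\varepsilon^2)$, and $\varepsilon^2\le1/\kappa$. Therefore

$$\|E_{\mathcal S}-E^{(2)}\|_{\text{max-off}}\le C\gamma/\kappa.\tag{18}$$

Finally, $|E^{(2)}_{k\ell}|\le3\nu h\gamma Z_2(k,\ell)\le C\gamma\varepsilon$. $\square$

### 3.3. The Laplacian Policy

**Theorem 3.** *Let $\eta\ge2$, let the variances be equal, and let $A$ follow (3). Allow deterministic sequences $\rho=\rho_N\in[\rho_0,1)$ and $\lambda=\lambda_N\in(0,1]$, with $\rho_0>0$ fixed. Put $\kappa=(1-\rho)\sqrt N/\lambda$ and $H=\min(\kappa,\sqrt N)$.*

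*(a) Let $r$ be the ratio of the second largest degree to the largest. If $\kappa\to\infty$, then*

$$\max_{\mathcal S}\|E_{\mathcal S}\|_{\text{max-off}}=(1+o_p(1))\,r(2-\lambda r)\,\Delta,\qquad\Delta=\frac{(\eta-1)\rho^3\lambda^2}{2\eta(1-\rho^2)}\,\frac{\log H}{N}.\tag{19}$$

*(b) For any deterministic sets with $|\mathcal S|/N\to\xi\in(0,1)$, property (4) holds if and only if $\kappa\to\infty$.*

*Proof.* Under (3),

$$1-a_{kk}=\gamma\Big(\frac{\kappa\, d_{\max}}{\rho\sqrt N}+d_k\Big).\tag{20}$$

By Lemma 2(a), $d_{\max}/\sqrt N$ has a finite positive limit in probability. So (17) holds with probability as close to one as desired, for a large fixed $h$. Theorem 2 then gives the "if" part of (b).

*Part (a).* The ratio $\Delta/(\gamma\varepsilon)$ is bounded away from zero and infinity in probability. Since $\log H\to\infty$, we have $\gamma/\kappa=o_p(\Delta)$. By (18), it suffices to study $E^{(2)}$.

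With unit variances, $R_0=(I-A^2)^{-1}$. Hence $R^{(1)}=R^{(0)}(A_0W+WA_0)R^{(0)}$, and

$$E^{(2)}_{k\ell}=\sum_{m\in\mathcal S'}g_{km}g_{m\ell}f_{m\ell},\qquad f_{m\ell}=\gamma^2\,\frac{a_{mm}+a_{\ell\ell}}{1-a_{mm}^2}.$$

All terms are nonnegative. The maximum over the sets containing $k$ and $\ell$ is therefore $\Phi_{k\ell}=\sum_mg_{km}g_{m\ell}f_{m\ell}$. We use two bounds:

$$f_{m\ell}\le2h\gamma\theta_m,\qquad f_{m\ell}\le f_\ell^*:=\gamma^2\frac{\rho+a_{\ell\ell}}{1-\rho^2}.$$

Fix $k\ne\ell$. By the first bound, (9) and (10), the nodes $m\le N/H^2$ contribute $O_p(\gamma/\kappa)$ to $\Phi_{k\ell}$. By the second bound and Lemma 2(b), the other nodes contribute at most

$$(2+o_p(1))(\eta-1)w_kw_\ell f_\ell^*\log H.$$

For the reverse inequality, fix $\delta\in(0,1/2)$. Apply Lemma 2(b) with $z=H^{2-4\delta}$ and $\omega=H^\delta$. It supplies $(2-4\delta+o_p(1))(\eta-1)w_kw_\ell\log H$ common neighbors of degree at most $H^{1-\delta}$. Uniformly over these nodes, $\rho-a_{mm}=\gamma d_m$ is both $o_p(\rho)$ and $o_p(1-\rho)$. Hence $f_{m\ell}=(1+o_p(1))f^*_\ell$.

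Let $\delta\to0$ and put $\bar w_k=w_k/\max_jw_j$. Evaluating $\gamma$ and $a_{\ell\ell}$ by Lemma 2(a) gives

$$\Phi_{k\ell}/\Delta=\bar w_k\bar w_\ell(2-\lambda\bar w_\ell)+o_p(1).\tag{21}$$

We next control the pairs with $\max(k,\ell)>k_0$. By (13) with $n=2$,

$$\Phi_{k\ell}\le2h\gamma\big[(2V_2(k,\ell))^{1/3}+100/\kappa\big].$$

By (11), the sum of $V_2$ over these pairs has expectation at most $C\varepsilon^3k_0^{-1/2}$ on $\mathcal E$. Their largest $\Phi_{k\ell}/\Delta$ thus vanishes in probability as $N\to\infty$ and then $k_0\to\infty$. We may therefore maximize (21) over all pairs.

Let $\bar r$ be the second largest of the $\bar w_k$. The function $x(2-\lambda x)$ increases on $[0,1]$. If $\ell$ is not the node of largest weight, the best value in (21) is thus $\bar r(2-\lambda\bar r)$. If it is, the best value is $\bar r(2-\lambda)$, which is no larger. Lemma 2(a) gives $r\to\bar r>0$ in probability, and (19) follows.

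*The "only if" part of (b).* Pass to a subsequence along which $\kappa$ is bounded. We first find a latent node of bounded degree with two probed neighbors.

Comparing the medians of $\mathcal S$ and $\mathcal S'$ gives sets $\mathcal S_1\subset\mathcal S$ and $\mathcal S_2\subset\mathcal S'$, each of size at least $cN$, one entirely older than the other. Remove from the older set the nodes with $\zeta_v<1$. A linear number remain with high probability. On $\mathcal E$, each draw from the younger set lands on each remaining older node with probability at least $c/N$.

Given $\tau$, each $m\in\mathcal S_2$ then has two neighbors in $\mathcal S_1$ with probability at least $c$. If $\mathcal S_2$ is the younger set, use the first two draws of $m$. If it is the older set, use the first draws of the nodes of $\mathcal S_1$.

Changing one draw changes the number of such $m$ by at most two. The Efron-Stein inequality bounds its conditional variance by $CN$, so on $\mathcal E$ this number exceeds $cN$ with high probability. Since $\sum_md_m\le2\eta N$, one such $m$ has $d_m\le C$. Let $k$ and $\ell$ be two of its probed neighbors.

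Block inversion of $I-A^2$ gives, as in [4],

$$B=(I-[A^2]_{\mathcal S'})^{-1}[A^2]_{\mathcal S'\mathcal S}.$$

Every term of the Neumann series is nonnegative, $[A^2]_{mm}\ge a_{mm}^2$, and $[A^2]_{m\ell}\ge\gamma a_{mm}$. By (14) and (20),

$$\frac{[E_{\mathcal S}]_{k\ell}}\gamma\ge\frac{\gamma a_{mm}}{1-a_{mm}^2}\ge\frac{\rho-\gamma d_m}{2\big(\kappa d_{\max}/(\rho\sqrt N)+d_m\big)}.$$

The right side is bounded away from zero in probability, so (4) fails. $\square$

Unlike Theorem 1(b), this last converse concerns only property (4) of the Granger estimator. The matrix (3) is symmetric, so the identity of [6] still determines $A_{\mathcal S}$.

## 4. ILLUSTRATIVE EXAMPLES

*The original setting.* The experiments in [1] use $\eta=3$, $\rho=1/2$ and $\lambda=3/4$, for which the theorem of [1] gives an error $o_p(N^{-1/2})$. By (19), the largest error over all probed sets is

$$(1+o_p(1))\;r\Big(2-\frac{3r}4\Big)\frac{\log N}{64N}.$$

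*A follower network.* Let every node listen only to its older neighbors, with arbitrary weights in $[\gamma/2,\gamma]$, where $\gamma=1/\log^2N$. Let the self-weights lie in $[0,3/4]$, and let the variance ratio be bounded. The row sums are eventually below $4/5$, while the column sums of the hubs grow like $\sqrt N/\log^2N$. By Theorem 1, with high probability all probed links and their directions are recovered, for every $\mathcal S$.

*Failure of the lag difference.* Take two nodes with unit variances, $a_{11}=a_{22}=a$, $a_{12}=\gamma$ and $a_{21}=0$. Then $[R_0]_{22}=1/(1-a^2)$ and $[R_0]_{12}=a\gamma/(1-a^2)^2$, which gives

$$[R_1-R_3]_{12}=\gamma\frac{1-2a^2}{1-a^2},\qquad[R_1-R_3]_{21}=\gamma\frac{a^2}{1-a^2}.$$

At $a^2=1/2$ these entries are $0$ and $\gamma$. The estimator of [6], [7] thus reverses the link, however small $\gamma$ is. Placed on any edge of $\mathcal G$, this system is covered by Theorem 1.

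## 5. CONCLUSION

On BR graphs, with exact covariances, a fixed row-sum bound below one and a bounded variance ratio, the Granger estimator needs no symmetry and no restriction on the probed set. Its error is negligible relative to the weight bound $\gamma$ whenever $\gamma=o(1/\log N)$. For $\eta\ge2$, no estimator achieves this uniformly for larger weights. For the Laplacian policy with $\eta\ge2$, equal variances and fixed $\lambda$, we obtained the leading term of the worst-case error and showed that the critical stability margin for (4) has order $N^{-1/2}$. The sample complexity of the nonsymmetric problem is not settled here.
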